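# THE SHORTEST CONSISTENT WINDOW FOR A DIRICHLET MIXTURE

Claude

*Autonomous unpublished manuscript*

A kernel density estimate on $\mathbb R^d$ with window length $h_n$ is $L_1$-consistent exactly when $h_n\to0$ and $nh_n^d\to\infty$. We find the corresponding condition for a Dirichlet mixture with window length $h_n\to0$, precision $M_n=o(n)$ and a base measure with a positive continuous density. For the normal kernel, the posterior and the Bayes estimate are consistent at every density if $nh_n^d/\log(n/M_n)\to\infty$, and at no density otherwise. The same condition is necessary and sufficient for consistency at all densities when the kernel is continuous with an integrable envelope, or uniform on a convex body, with one exception. If the body tiles space by translations, the logarithm disappears and the exact condition is $nh_n^d\to\infty$.

*AMS subject classifications.* Primary 62G07, 62G20; secondary 52C22.

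*Key words and phrases.* Bandwidth, Dirichlet process, mixture, posterior consistency, tiling.

**1. Introduction.** A Dirichlet mixture prior [Ferguson (1983), Lo (1984)] produces a random density by smoothing a Dirichlet process with a kernel $h^{-d}K(\cdot/h)$. Ghosal, Ghosh and Ramamoorthi (1999) established posterior consistency for the normal kernel on the line. They regard $h$ as the counterpart of the window length of a kernel estimate. In their Remark 4 they note that, for a compactly supported base measure, their sieve can accommodate windows as short as a multiple of $1/n$. In their Section 5 they let the prior, and in particular the precision $M$ of the Dirichlet process, change with $n$.

This raises the question of how short the window can really be. For the kernel estimate, Devroye (1983) gave a complete answer: the conditions $h_n\to0$ and $nh_n^d\to\infty$ are necessary and sufficient, whatever the kernel and the true density. It is tempting to expect the same of a Dirichlet mixture.

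The literature we know of gives only sufficient conditions, under restrictions on the true density. For a fixed prior on $h$, the assumptions of Ghosal, Ghosh and Ramamoorthi (1999) were relaxed by Lijoi, Prünster and Walker (2005), Tokdar (2006) and Wu and Ghosal (2008), and adaptive rates were obtained by Shen, Tokdar and Ghosal (2013). Two papers on normal mixtures on the line come closest to our question. Ghosal and van der Vaart (2007) take windows of a prescribed order $h_n\gtrsim n^{-r}$, $r<1$, and obtain rates at smooth densities. Their bound contains the term $(nh_n)^{-1/2}\log n$. Bariletto and Walker (2026) prove consistency at densities in the Kullback–Leibler support with a logarithmic moment, provided the posterior keeps $h$ above $cn^{-r}$ for some $r<1$. They point out the resemblance to the classical condition.

We show that the classical condition is in general not enough. For the normal kernel and fixed $M$, the exact requirement on a vanishing window is $nh_n^d/\log n\to\infty$, and it does not depend on the true density. When $1\ll nh_n^d\ll\log n$ and the true density is bounded with compact support, the $L_1$-error of the kernel estimate tends to 0, while that of the Bayes estimate with the same window tends to its maximum value 2. Moreover, the kernel matters. In the plane, the uniform kernel on a square or a regular hexagon needs only $nh_n^2\to\infty$ to be consistent at all densities. The uniform kernel on a disc or a triangle needs the logarithm.

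The reason can be described informally. Each cluster costs about $\log(n/M)$ in log posterior probability, while a window holds about $nh^d$ observations. When the cost is the larger of the two, the posterior covers the data with as few copies of the kernel as it can. Such a sparse arrangement is bumpy unless the copies fit together exactly.

The paper is organized as follows. Section 2 contains the definitions and the main theorems. Section 3 gives sufficient conditions, which require no Kullback–Leibler condition and no assumption on the true density. Section 4 gives necessary conditions. In Section 5 we return to the model with a prior on $h$. Two longer arguments are deferred to the Appendix.

**2. Consistency theorems.** We write $\|\cdot\|$ for the $L_1$-norm on $\mathbb R^d$, $|A|$ for the volume of a set, $\#A$ for its cardinality and $B_r$ for the open ball of radius $r$ about 0. For a function $\psi$, put $\psi_h=h^{-d}\psi(\cdot/h)$. The standard normal density is denoted by $\phi$. A convex body is a compact convex set with nonempty interior. It *tiles* if some family of its translates covers $\mathbb R^d$ with disjoint interiors; see McMullen (1980) for a description of such bodies.

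DEFINITION 1. A *kernel* is a Borel probability density $K$ that is continuous almost everywhere and whose envelope $\sup_{v\in B_1}K(\cdot+v)$ is integrable.

Every kernel is bounded. Fix a kernel $K$ and a positive continuous probability density $g$. At stage $n$, the prior picks
$$f=f_{h_n,P}=K_{h_n}*P,\qquad P\sim D_{\alpha_n},\qquad \alpha_n(d\theta)=M_ng(\theta)\,d\theta,$$
where $D_\alpha$ is the Dirichlet process. Unless stated otherwise, we assume
$$h_n\to0,\qquad M_n/n\to0,\tag{1}$$
and that $X_1,X_2,\dots$ are i.i.d. with a density $f_0$. Put
$$\lambda_n=nh_n^d,\qquad L_n=\log(n/M_n).$$
Thus $L_n\to\infty$ and $M_nh_n^d=\lambda_ne^{-L_n}$. We usually omit the subscript from $h,M,\alpha,\lambda$ and $L$. All the arguments below also apply along subsequences.

Let $E_n$ denote posterior expectation given $X_1,\dots,X_n$. The Bayes estimate is $\hat f_n=E_nf$, and we set $\Delta_n=E_n\|f-f_0\|$. By convexity, $\|\hat f_n-f_0\|\le\Delta_n$.

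DEFINITION 2. The posterior is *strongly consistent* at $f_0$ if $\Delta_n\to0$ almost surely, and *consistent in probability* if $\Delta_n\to0$ in probability. The same terms apply to the Bayes estimate, with $\|\hat f_n-f_0\|$ in place of $\Delta_n$.

The convergence $\Delta_n\to0$ is equivalent to the posterior probability of every $L_1$-neighborhood of $f_0$ tending to 1. We shall use the following part of Devroye's (1983) theorem.

THEOREM 1 (Devroye). *Let $\psi$ and $f_0$ be any probability densities. If $h_n\to0$ and $nh_n^d\to\infty$, then $\|n^{-1}\sum_{i\le n}\psi_{h_n}(\cdot-X_i)-f_0\|\to0$ almost surely.*

Our main results are the next three theorems.

THEOREM 2. *Assume (1) and let $K=\phi$. The following are equivalent.*

(i) *The Bayes estimate is consistent in probability at some density.*

(ii) *The posterior is consistent in probability at some density.*

(iii) *The posterior and the Bayes estimate are strongly consistent at every density.*

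(iv) $nh_n^d/\log(n/M_n)\to\infty$.

THEOREM 3. *Assume (1).*

(a) *Let $K$ be uniform on a convex body that tiles. Then each of* (i), (ii) *and* (iii) *is equivalent to $nh_n^d\to\infty$.*

(b) *Let $K$ be a continuous kernel, or uniform on a convex body that does not tile. Then* (iii) *is equivalent to* (iv). *If* (iv) *fails, then the Bayes estimate, and hence the posterior, is not consistent in probability at the uniform density on some cube.*

THEOREM 4. *Assume (1). Let $K$ be a continuous and everywhere positive kernel, and let $f_0$ be bounded with compact support. If $nh_n^d\to\infty$ and $nh_n^d/\log(n/M_n)\to0$, then $\|\hat f_n-f_0\|\to2$ in probability.*

REMARK 1. Both parts of (1) are necessary for consistency at every density. The bound $\hat f_n\le h^{-d}\|K\|_\infty$ forces $h\to0$. The bound $\hat f_n\ge M(M+n)^{-1}K_h*g$, applied when $f_0$ has compact support, then forces $M/n\to0$.

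REMARK 2. If $h_n\to0$ and $nh_n^d\to\infty$, the choice $M_n=h_n^{-d}$ satisfies (1) and (iv). So the logarithm can always be removed by letting the precision grow with the number of windows.

We recall the latent variable form of the model [Ferguson (1973), Antoniak (1974), Lo (1984)]. Given $P$, let $\theta_1,\dots,\theta_n$ be i.i.d. from $P$, and let $X_i$ have density $K_h(\cdot-\theta_i)$. Ties among the $\theta_i$ define a partition $\pi$ of $\{1,\dots,n\}$ into *clusters* $I$ with *centers* $\theta_I$. The joint density of the partition, the centers and the data is
$$\frac1{M(M+1)\cdots(M+n-1)}\prod_{I\in\pi}\Big\{(\#I-1)!\,\alpha(d\theta_I)\prod_{i\in I}K_h(X_i-\theta_I)\Big\}.\tag{2}$$
Given the $\theta_i$ and the data, $P$ is a Dirichlet process with parameter $\alpha+\sum\delta_{\theta_i}$. Hence the conditional mean of $f$ is
$$\bar f=\frac{nf^\theta+MK_h*g}{n+M},\qquad\text{where } f^\theta=\frac1n\sum_{i=1}^nK_h(\cdot-\theta_i).\tag{3}$$

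**3. Dirichlet mixtures: sufficient conditions.** Let $P^\xi$ be the probability measure obtained from $P$ by deleting its atom at $\xi$ and renormalizing. Our basic tool describes the effect of inserting one atom.

LEMMA 1. *For any data and any measurable $\Psi\ge0$,*
$$E_n\int\Psi(P^\xi,\xi,P\{\xi\})\,P(d\xi)=E_n\int\!\!\int_0^1\Psi(P,\xi,v)\prod_{i=1}^n\Big(1-v+v\frac{K_h(X_i-\xi)}{f(X_i)}\Big)(1-v)^{M-1}dv\,\alpha(d\xi).$$

PROOF. If $P\sim D_\alpha$ and $\xi$ is drawn from $P$, then $P^\xi$, $\xi$ and $P\{\xi\}$ are independent, with laws $D_\alpha$, $\alpha/M$ and $\mathrm{Beta}(1,M)$. This is formula (1.5) of Dello Schiavo and Lytvynov (2017); see also Sethuraman (1994). The product in the lemma is the likelihood ratio of $(1-v)P+v\delta_\xi$ to $P$. It is almost surely well defined, because $K$ is positive on some ball and $P$ has full support. The lemma now follows from Bayes' formula. □

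The next inequality is a posterior version of the gradient condition that Lindsay (1983) gave for the maximum likelihood mixing distribution.

LEMMA 2. *Let $q$ be a continuous density with compact support and let $\eta>0$. For any data,*
$$E_n\frac1n\sum_{i=1}^n\frac{(K_h*q)(X_i)}{f(X_i)+\eta}\le1+\frac Mn+\frac{\|K\|_\infty}{\eta\lambda}\Big\{\int q\log\frac qg+\log\Big(1+\frac nM\Big)\Big\}.$$

PROOF. Put $t=\eta/\|K\|_\infty$ and
$$W(\xi)=\sum_{i=1}^n\log\Big(1+\frac{tK((X_i-\xi)/h)}{f(X_i)}\Big).$$
Take $\Psi=1$ in Lemma 1 and keep only those $v$ with $v/(1-v)\ge th^d$. For these, the product is at least $(1-v)^ne^{W(\xi)}$. Integrating over $v$ gives
$$E_n\int e^Wg\le(1+n/M)(1+th^d)^{n+M}.$$
By Jensen's inequality,
$$E_n\int Wq\le\int q\log(q/g)+\log(1+n/M)+(n+M)th^d.$$
Since $\log(1+y)\ge y/(1+y)$, we also have
$$\int Wq\ge th^d\sum_{i=1}^n\frac{(K_h*q)(X_i)}{f(X_i)+\eta}.$$
Divide by $t\lambda$. □

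LEMMA 3. *Suppose that $\lambda_n\to\infty$. Almost surely, for every bounded uniformly continuous $q$ and every bounded Lipschitz $\chi$ on $[0,\infty)$,*
$$\sup_{h\ge h_n}\sup_P\Big|\frac1n\sum_{i=1}^nq(X_i)\chi(f_{h,P}(X_i))-\int q\,\chi(f_{h,P})f_0\Big|\to0.$$

PROOF. Choose $r_n\to0$ with $n(r_nh_n)^d\to\infty$. Let $\tilde f_n$ be the kernel estimate based on the uniform density on $B_{r_nh_n}$. By Theorem 1, $\|\tilde f_n-f_0\|\to0$ almost surely. Let $\omega_n(u)$ be the oscillation of $K$ on $u+B_{r_n}$. By Definition 1 and dominated convergence, $\|\omega_n\|\to0$.

Put $\varphi=q\,\chi(f_{h,P})$. The oscillation of $\varphi$ on $x+B_{r_nh_n}$ is at most
$$o(1)+C\min\{1,((\omega_n)_h*P)(x)\},$$
uniformly in $x$, $P$ and $h\ge h_n$. The integral of this bound against $\tilde f_n$ dominates $|n^{-1}\sum\varphi(X_i)-\int\varphi\tilde f_n|$. Replacing $\tilde f_n$ by $f_0$, we see that for every $A>0$ the supremum in the lemma is at most
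$$o(1)+C'\|\tilde f_n-f_0\|+CA\|\omega_n\|+C\int(f_0-A)_+.$$
Let $n\to\infty$ and then $A\to\infty$. □

LEMMA 4. *Let $f_n$ be random densities. Suppose that $\limsup E\int qf_0/(f_n+\eta)\le1$ for all $q$ and $\eta$ as in Lemma 2. Then $E\|f_n-f_0\|\to0$.*

PROOF. Let $D$ be the support of $q$ and let $w=\sqrt{qf_0}$. Since $w\ge\min(q,f_0)$, we have $\int w\ge1-\|q-f_0\|/2$. Expanding the square gives
$$\limsup E\int_D\frac{(w-f_n-\eta)^2}{f_n+\eta}\le\|q-f_0\|+\eta|D|.$$
Also,
$$\tfrac12\|f_n-f_0\|=\int(f_0-f_n)_+\le\tfrac12\|q-f_0\|+\eta|D|+\int_D|w-f_n-\eta|.$$
Apply the Cauchy–Schwarz inequality to the last term, using $\int_D(f_n+\eta)\le1+\eta|D|$. Then let $\eta\to0$, and finally let $q\to f_0$ in $L_1$. □

THEOREM 5. *Assume (1). For any kernel, if $\lambda_n/L_n\to\infty$, then the posterior is strongly consistent at every density.*

PROOF. Fix a sample sequence for which Lemma 3 holds. The right-hand side in Lemma 2 tends to 1, and $K_h*q\to q$ uniformly. Lemma 3 with $\chi(y)=1/(y+\eta)$ then gives $\limsup E_n\int qf_0/(f+\eta)\le1$. Apply Lemma 4. □

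For a tiling kernel we can do better. The proof of the next theorem is in the Appendix.

THEOREM 6. *Assume (1). If $K$ is uniform on a convex body that tiles and $\lambda_n\to\infty$, then the posterior is strongly consistent at every density.*

**4. Dirichlet mixtures: necessary conditions.** One might hope that averaging over an inconsistent posterior would still give a consistent Bayes estimate. We first show that this cannot happen. The argument is a leave-one-out comparison, related to the formula for the conditional predictive ordinate [Gelfand, Dey and Chang (1992)].

Keep the $n$th prior, and define two laws $\mathbb P_n$ and $\mathbb Q_n$ for $P$ and the pairs $(\theta_i,X_i)$, $i\le n+1$. Under both, $X_1,\dots,X_n$ are i.i.d. from $f_0$, and $P$ and the $\theta_i$ follow the posterior given all $n+1$ observations. Given $X_1,\dots,X_n$, the last observation has density $f_0$ under $\mathbb P_n$ and density $\hat f_n$ under $\mathbb Q_n$. The total variation distance between the two laws is therefore
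$$\delta_n=\tfrac12E\|\hat f_n-f_0\|.\tag{4}$$
Under $\mathbb P_n$, the pairs are exchangeable given $P$. Under $\mathbb Q_n$, the variables $P,\theta_1,\dots,\theta_n$ follow the posterior given the first $n$ observations, and the last pair is then generated from the model.

THEOREM 7. *Assume (1). For any kernel, if the Bayes estimate is consistent in probability at $f_0$, then $\lambda_n\to\infty$ and the posterior is consistent in probability at $f_0$.*

PROOF. We have $\delta_n\to0$. Let $N_i$ be the size of the cluster of $i$ among $1,\dots,n+1$, and put $p_k=\mathbb P_n(N_1\le k)$. Under $\mathbb Q_n$, the index $n+1$ opens a new cluster with probability $M/(M+n)$. Otherwise it joins the cluster of a uniformly chosen $i\le n$. The number of indices that were in clusters of size at most $k$ before it joined is at most $k+\#\{i\le n:N_i\le k\}$. Hence
$$p_{k+1}\le\mathbb Q_n(N_{n+1}\le k+1)+\delta_n\le p_k+2\delta_n+(M+k)/n.$$
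As $p_0=0$, it follows that $p_k\to0$ for every $k$. The expected number of clusters under $\mathbb P_n$, which equals $(n+1)E(1/N_1)$, is thus $o(n)$.

Choose $R$ with $\int_{B_R}K\ge1/2$, and let $N_i^*=\#\{j\le n+1:|X_j-X_i|<2Rh\}$. Each cluster contains at most $k$ indices with $|X_i-\theta_i|<Rh$ and $N_i^*\le k$. Also $\mathbb Q_n(|X_{n+1}-\theta_{n+1}|\ge Rh)\le1/2$. By exchangeability,
$$\mathbb P_n(N^*_{n+1}\le k)\le\tfrac12+o(1)\quad\text{for every }k.$$
Suppose that $\lambda_n$ is bounded along a subsequence. By Lebesgue's differentiation theorem, the conditional mean of $N^*_{n+1}$ given $X_{n+1}=x$ is bounded along it for almost every $x$. So $N^*_{n+1}$ is tight, a contradiction. Thus $\lambda_n\to\infty$.

Now let $q$ and $\eta$ be as in Lemma 2. Under $\mathbb Q_n$, the bounded variable $q(X_{n+1})/(f(X_{n+1})+\eta)$ has mean $E\int qf/(f+\eta)\le1$. Its mean under $\mathbb P_n$ is therefore at most $1+o(1)$. By exchangeability and Lemma 3, so is the $\mathbb P_n$-mean of $\int qf_0/(f+\eta)$. Lemma 4 shows that $\|f-f_0\|\to0$ in mean under $\mathbb P_n$, and hence under $\mathbb Q_n$. This says that $E\Delta_n\to0$. □

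For the normal kernel, the obstruction to consistency has nothing to do with how the data arise.

THEOREM 8. *Assume (1) and let $K=\phi$. For each $n$, let $X_1,\dots,X_n$ be arbitrary points of $\mathbb R^d$, which may change with $n$. If $\Delta_n\to0$ for some density $f_0$, then $\lambda_n/L_n\to\infty$.*

PROOF. We first show that for every probability density $\psi$,
$$E_n\|\psi_h*P-f_0\|\to0.\tag{5}$$
The Fourier transform of $\phi$ has no zeros. By Wiener's theorem, given $\varepsilon>0$ there is $b\in L_1$ with $\|b*\phi-\psi\|<\varepsilon$. Then
$$\|\psi_h*P-f_0\|\le\varepsilon+\|b\|\,\|f-f_0\|+\|b_h*f_0-f_0\|.$$
The last term tends to $|\int b-1|<\varepsilon$, and (5) follows.

Draw $P$ from the posterior, $\xi$ from $P$, and $Y$ uniformly from $\xi+hB_1$. By (5), the law of $(P,Y)$ is within $o(1)$ in total variation of the law of $(P,Y')$, where $Y'$ has density $f_0$ and is independent of $P$. Let $A$ be a ball or a cube. Applying (5) to the uniform density on $-A$ gives
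$$\frac{P(Y+hA)}{h^df_0(Y)}\to|A|\quad\text{in probability}.\tag{6}$$
Cover $B_1$ by finitely many cubes of arbitrarily small volume. Since $\xi\in Y+hB_1$ and $f_0(Y)$ is tight, (6) implies that
$$h^{-d}P\{\xi\}\to0\quad\text{in probability}.\tag{7}$$

Next apply (6) to the $2d$ balls $A=\pm3\sqrt d\,e_j+B_1$, where the $e_j$ are the coordinate vectors. If $z\in Y+hA$, then $w=(z-\xi)/h$ lies in $\pm3\sqrt d\,e_j+B_2$, and in particular $z\ne\xi$. For every $u\in\mathbb R^d$, one of these balls has $\langle u,w\rangle\ge|u|$ for all the corresponding $w$. For that ball, $\phi(u-w)\ge ce^{|u|}\phi(u)$. Here and below, $c$, $C_0$ and $C$ depend only on $d$. Taking $u=(x-\xi)/h$, we find that with probability tending to 1,
$$\frac{\phi_h(x-\xi)}{f_{h,P^\xi}(x)}\le\frac{C_0\,h^{-d}e^{-|x-Y|/h}}{f_0(Y)}\quad\text{for all }x.$$
For each $x$, the right-hand side with $Y'$ in place of $Y$ has mean at most $C_0\int e^{-|u|}du$. Put
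$$G(P,\xi)=\frac1n\sum_{i=1}^n\frac{\phi_h(X_i-\xi)}{f_{h,P}(X_i)}.$$
By Markov's inequality, there is a $C$ such that $G(P^\xi,\xi)\le C$ with probability at least $1/2-o(1)$.

Now use Lemma 1 with $\Psi=1\{G(P,\xi)\le C,\ v\le\varepsilon h^d\}$. By (7), the left-hand side is at least $1/2-o(1)$ for every $\varepsilon>0$. On the right, the product is at most $e^{nvG}$, and $(1-v)^{M-1}\le2$ for large $n$. Thus
$$\tfrac12-o(1)\le2\varepsilon Mh^de^{C\varepsilon\lambda}=2\varepsilon\lambda e^{C\varepsilon\lambda-L}.$$
If $\lambda\le aL$ along a subsequence, take $\varepsilon=1/(2aC)$. The right-hand side is then at most $C^{-1}Le^{-L/2}\to0$, a contradiction. □

PROOF OF THEOREM 2. Theorem 5 shows that (iv) implies (iii), and clearly (iii) implies (ii), which implies (i). If (i) holds, then $E\Delta_n\to0$ by Theorem 7. So there are data sets with $\Delta_n\to0$, and Theorem 8 gives (iv). □

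For other kernels, we compare the number of clusters needed to cover the data with the number needed to produce a flat density. For a bounded set $S$ with nonempty interior, let $N(R,S)$ be the least number of translates of $S$ that cover $[0,R]^d$. Subdividing a large cube shows that
$$\vartheta(S):=\inf_RR^{-d}N(R,S)=\lim_{R\to\infty}R^{-d}N(R,S).$$
This number is positive and finite, and $\vartheta(cS)=c^{-d}\vartheta(S)$. For $\gamma,r>0$, the set $S(\gamma,r)=\{u:K\ge\gamma\text{ on }u+B_r\}$ is bounded. Let $\vartheta_K$ be the infimum of $\vartheta(S(\gamma,r))$ over those sets that have nonempty interior.

DEFINITION 3. A *flat sequence* consists of numbers $R_n\to\infty$ and finitely supported positive measures $\nu_n$ such that $\|K*\nu_n-1_{[0,R_n]^d}\|=o(R_n^d)$. We let $\rho_K\le\infty$ be the infimum of $\liminf R_n^{-d}\,\#\operatorname{supp}\nu_n$ over all flat sequences.

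The following geometric fact is proved in the Appendix.

LEMMA 5. *If $K$ is a continuous kernel, or is uniform on a convex body that does not tile, then $\rho_K>\vartheta_K$.*

The next lemma shows that, with a short window, the posterior uses hardly more clusters than a thinnest covering. Its proof bounds the numerator and the denominator of the posterior separately, as in Schwartz (1965).

LEMMA 6. *Let $\kappa>\vartheta_K$ and $A\ge1$. There is a $c>0$, depending only on $K$, $\kappa$ and $A$, with the following property. Suppose that $f_0$ vanishes outside a cube of volume $V$, that $f_0\le A/V$, that $\lambda_n\to\infty$ and that $\limsup\lambda_n/L_n\le cV$. Then the posterior probability of more than $\kappa Vh^{-d}$ clusters tends to 0 in mean.*

PROOF. Choose $\gamma$, $r$ and $\kappa'$ with $\vartheta(S(\gamma,r))<\kappa'<\kappa$. For large $n$, the cube is covered by $k\le\kappa'Vh^{-d}$ sets $z_l+hS(\gamma,r)$, with the $z_l$ in a fixed compact set. Assign each observation to one such set containing it. Keep only the resulting partition in (2), and restrict the center of the $l$th group to $z_l+hB_r$. This ball has $\alpha$-measure at least a constant times $\lambda e^{-L}$, and so at least $e^{-L}$ for large $n$. Each kernel factor is then at least $\gamma h^{-d}$.

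Since $(j-1)!\ge(j/e^2)^j$, convexity gives $\prod_I(\#I-1)!\ge(n/(e^2k))^n$. The denominator in (2) is at most $(2n)^n$. So the marginal density of the data, divided by $\prod f_0(X_i)$, is at least
$$e^{-kL}\Big(\frac{\gamma V}{2e^2Akh^d}\Big)^n\ge\exp(-\kappa'Vh^{-d}L-Cn),\tag{8}$$
where $C>0$ depends only on $\gamma$, $\kappa'$ and $A$.

Under the prior, the number $J_n$ of clusters is 1 plus a sum of independent Bernoulli variables with total mean at most $M\log(1+n/M)$. Take $z=(n/M)/\log(1+n/M)$. Then $Ez^{J_n-1}\le e^n$ and $\log z\sim L$. The prior probability that $J_n>\kappa Vh^{-d}$ is therefore at most $\exp\{n-(\kappa-o(1))Vh^{-d}L\}$. By Fubini's theorem and (8), its expected posterior probability is at most
$$\exp\big[-h^{-d}\{(\kappa-\kappa'-o(1))VL-(C+1)\lambda\}\big].$$
It suffices to take $c=(\kappa-\kappa')/(2C+2)$. □

PROOF OF THEOREM 3. Part (a) follows from Theorems 6 and 7. In part (b), condition (iv) implies (iii) by Theorem 5.

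Suppose that $\lambda/L$ is bounded along a subsequence, and yet the Bayes estimate is consistent in probability at the uniform density on every cube. By Theorem 7, $\lambda\to\infty$ and the posterior is consistent in probability at these densities. By Lemma 5, we can choose $\kappa$ with $\vartheta_K<\kappa<\rho_K$. Let $f_0$ be uniform on $[0,b]^d$, where $V=b^d$ is so large that Lemma 6 applies along the subsequence with $A=1$.

By (3), $E_n\|f^\theta-f_0\|\le\Delta_n+2M/n$. Hence there are configurations $(\theta_1,\dots,\theta_n)$ with at most $\kappa Vh^{-d}$ distinct values and $\|f^\theta-f_0\|\to0$. The measures $\nu_n=(V/\lambda)\sum\delta_{\theta_i/h}$, with $R_n=b/h$, form a flat sequence. This gives $\rho_K\le\kappa$, a contradiction. □

PROOF OF THEOREM 4. Here $\vartheta_K=0$, because the sets $S(\gamma,1)$ contain arbitrarily large balls. Lemma 6, applied with $n+1$ observations, shows that the number of clusters is $o(h^{-d})$ in $\mathbb P_n$-probability. So for fixed $R$, the volume of $H=\bigcup_i(\theta_i+hB_R)$ tends to 0 in probability. By (3), the mean of $\int_{H^c}f$ is at most $M/n+\int_{B_R^c}K$. Since
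$$\int\min(f,1)f_0\le\|f_0\|_\infty\Big(|H|+\int_{H^c}f\Big)$$
and $R$ is arbitrary, the left-hand side tends to 0 in $\mathbb P_n$-probability. By Lemma 3 and exchangeability, so does $f(X_{n+1})$.

Let $D$ be the support of $f_0$ and let $\eta>0$. The event $\{X_{n+1}\in D,\ f(X_{n+1})\le\eta\}$ has $\mathbb P_n$-probability tending to 1, while its $\mathbb Q_n$-probability is at most $\eta|D|$. Thus $\delta_n\to1$, and the result follows from (4). □

**5. Extensions.** We close with a consequence for the hierarchical model and a note on what remains open.

1. Let $K=\phi$ and $M_n/n\to0$. Give $h$ an arbitrary prior $\mu_n$ on $(0,\infty)$, independent of $P$. This includes the model of Ghosal, Ghosh and Ramamoorthi (1999) when the base measure has a positive continuous density. Suppose that $f_0$ is not of the form $\phi_h*P$ with $h>0$. *Then the posterior is consistent in probability at $f_0$ if and only if $h\to0$ and $nh^d/L_n\to\infty$ in probability, when the data are drawn from $f_0$ and $h$ is drawn from its posterior.*

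   To see this, let $\Delta_n(h)$ be the posterior mean of $\|f-f_0\|$ given $h$. If the two conditions hold, there are constants $h_n'\le h_n''\to0$ with $n(h_n')^d/L_n\to\infty$ such that the posterior probability of $[h_n',h_n'']$ tends to 1 in mean. Lemma 3 is uniform in $h\ge h_n'$. So the proof of Theorem 5 shows that $\Delta_n(h)\to0$ uniformly on this interval, almost surely.

   Conversely, suppose that the posterior is consistent in probability. For each $h_0>0$, the set of mixtures $\phi_h*P$ with $h\ge h_0$ equals the set of mixtures $\phi_{h_0}*P$. This set is closed in $L_1$, because convergence of the mixtures makes the mixing measures tight. It does not contain $f_0$, so the posterior concentrates on $h\le h_n''$ for some $h_n''\to0$. By Theorem 8, for each $a$ and all large $n$, $\Delta_n(h)$ is bounded away from 0 uniformly over all data and all $h\le h_n''$ with $nh^d\le aL_n$. The posterior probability of such $h$ must therefore tend to 0 in mean.

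   In particular, when $d=1$ and $M$ is fixed, a consistent posterior at such an $f_0$ eventually avoids all windows of order $(\log n)/n$ or less, whatever the prior on $h$.

2. For a kernel that is neither continuous nor uniform on a convex body, Theorems 5 and 7 show that $\lambda_n/L_n\to\infty$ is sufficient and $\lambda_n\to\infty$ is necessary. We have not determined the exact condition for such kernels. Nor have we found the limiting error for the normal kernel when $\lambda_n/L_n$ has a finite positive limit.

## APPENDIX

PROOF OF THEOREM 6. Multiplying $h_n$ by a constant, we may assume that $K=1_T$ with $|T|=1$. Choose $w$ with $T\subset[-w,w]^d$, and put
$$\mu_{n,x}=\lambda^{-1}\sum_{i=1}^n\delta_{(X_i-x)/h}.$$
By Theorem 1, almost surely $\mu_{n,x}(A)\to|A|f_0(x)$ in $L_1(dx)$ for every dyadic cube $A$. Fix a sample sequence for which this and Lemma 3 hold.

It suffices to find, within any subsequence, a further one along which $\Delta_n\to0$. If $\lambda/L$ is unbounded along the subsequence, the proof of Theorem 5 provides one. We may therefore assume that $\lambda=O(L)$ and that, for almost every $x$,
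$$\mu_{n,x}(A)\to|A|f_0(x)\quad\text{for all dyadic cubes }A.\tag{9}$$

Fix such an $x$ with $a=f_0(x)>0$, and put $u_i=(X_i-x)/h$. For a large integer $R$, let
$$Q=[0,R]^d,\qquad Q^+=[-w,R+w]^d,\qquad Q^-=[w,R-w]^d,$$
and let $I^\pm=\{i:u_i\in Q^\pm\}$. Below, $o(\cdot)$ refers to $n\to\infty$ with $R$ fixed. Bounds written with $O(\cdot)$ hold once $n$ is large in terms of $R$, with constants that do not depend on $R$.

The convergence (9) extends to $Q^\pm$. It also holds uniformly over the translates of $T$ in $Q^+$, and over the sets obtained by removing at most $2R^d$ translates of $T$ from $Q^-$. Indeed, the small dyadic cubes that meet the boundary of such a set have uniformly small total volume. In particular,
$$m:=\sup_{v\in Q}\#\{i:u_i\in v+T\}=(a+o(1))\lambda,\qquad\#I^\pm=(a+o(1))\lambda|Q^\pm|.$$
Let $J$ be the number of clusters with center in $x+hQ$, and let $\Sigma$ be their union. With posterior probability 1, $I^-\subset\Sigma\subset I^+$. The rest of the proof consists of two lemmas and an integration over $x$.

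LEMMA 7. *There is a constant $C_1$, not depending on $R$, such that the posterior probability that $J>R^d+C_1R^{d-1}$ tends to 0.*

PROOF. By (2), the posterior is proportional to the product over clusters of the weights
$$(\#I-1)!\,1\{X_i\in\theta_I+hT\text{ for all }i\in I\}\,\alpha(d\theta_I).$$
Fix a set $\sigma$ with $I^-\subset\sigma\subset I^+$, and put $s=\#\sigma$. Let $Z_j(\sigma)$ be the total weight of all arrangements of $\sigma$ into $j$ clusters with centers in $x+hQ$.

There are at most $s^j$ ordered choices of cluster sizes $n_1,\dots,n_j$. Given the sizes and the centers $z_1,\dots,z_j$, let $N$ be the number of admissible allocations. Expanding a product and applying the arithmetic–geometric mean inequality gives
$$N\prod_ln_l^{n_l}\le\prod_{i\in\sigma}\sum_ln_l1\{X_i\in z_l+hT\}\le m^s.$$
We also have $(n_l-1)!\le e(n_l/e)^{n_l}$. Moreover, $\log\lambda=o(L)$, so $Mh^d=e^{-(1+o(1))L}$. Hence, uniformly in $j$ and $\sigma$,
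$$Z_j(\sigma)\le\{es\,\alpha(x+hQ)\}^j(m/e)^s\le e^{-j(1-o(1))L}(m/e)^s.\tag{10}$$

For comparison, take a tiling by translates of $T$ and shrink it by the factor $1-1/R$. The number of shrunken tiles that meet $Q^+$ is $k=R^d+O(R^{d-1})$. Assigning each $u_i$ to a shrunken tile containing it gives a partition $\pi_\sigma$ of $\sigma$ into at most $k$ blocks.

By convexity, $(1-1/R)T+t/R\subset T$ for all $t\in T$. So each shrunken tile lies in $v+T$ for a set of $v$ of volume at least $R^{-d}$. The admissible centers for each block thus have $\alpha$-measure at least $e^{-(1+o(1))L}$. Using $(l-1)!\ge(l/e)^l/s$ for $l\le s$, and convexity of $l\log l$, we find that the total weight $W(\sigma)$ of $\pi_\sigma$, with unrestricted centers, satisfies
$$W(\sigma)\ge e^{-k(1+o(1))L}\,(s/(ek))^s.\tag{11}$$
Now $s\log(km/s)\le km-s=O(\lambda R^{d-1})=O(LR^{d-1})$. Therefore (10) and (11) give
$$Z_j(\sigma)/W(\sigma)\le\exp\big[L\{R^d+O(R^{d-1})-j(1-o(1))\}\big].\tag{12}$$

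Leave the clusters outside $\sigma$ as they are, and replace those inside by $\pi_\sigma$. This shows that the posterior probability of $\{\Sigma=\sigma,J=j\}$ is at most the ratio (12) times the posterior probability that every block of $\pi_\sigma$ is a cluster. For a given partition of $\{1,\dots,n\}$, any $\sigma$ with this last property is determined by naming one element of each of its at most $k$ blocks. There are thus at most $(\#I^++1)^k=e^{o(L)}$ such sets. Summing over $\sigma$ and then over $j>R^d+C_1R^{d-1}$ proves the lemma, if $C_1$ is large enough. □

LEMMA 8. $\displaystyle\limsup_nE_n\int_Q\big(a-f^\theta(x+hu)\big)_+du=O(R^{d-1})$.

PROOF. By Lemma 7, we may assume that $J\le R^d+C_1R^{d-1}\le2R^d$. Let $T_1,\dots,T_J$ be the translates of $T$ by the rescaled centers in $Q$, and let $n_1,\dots,n_J\le m$ be the cluster sizes. The set $Q^-\setminus\bigcup T_l$ contains no $u_i$, so its volume is $o(1)$. For $u\in T_l$, we have $f^\theta(x+hu)\ge n_l/\lambda$. The integral is therefore at most
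$$a|Q\setminus Q^-|+\sum_l\frac{m-n_l}\lambda+o(1)\le a|Q\setminus Q^-|+\frac{Jm-\#I^-}\lambda+o(1)=O(R^{d-1}).\qquad\square$$

We now integrate over $x$. Since translation is continuous in $L_1$,
$$E_n\int(f_0-f^\theta)_+\le o(1)+\int R^{-d}E_n\int_Q\big(f_0(x)-f^\theta(x+hu)\big)_+du\,dx.$$
The integrand in $x$ is at most $f_0(x)$. Apply Fatou's lemma as $n\to\infty$, and then Lemma 8 and dominated convergence as $R\to\infty$. This gives $E_n\int(f_0-f^\theta)_+\to0$.

Finally, given the $\theta_i$, the variable $f(y)$ has mean $\bar f(y)$ as in (3). By the variance formula for the Dirichlet process, its variance is at most $\bar f(y)/\lambda$. For any ball $D$, the Cauchy–Schwarz inequality now yields
$$\tfrac12\Delta_n=E_n\int(f_0-f)_+\le\int_{D^c}f_0+E_n\int(f_0-f^\theta)_++\frac Mn+\sqrt{\frac{|D|}\lambda}.$$
Hence $\Delta_n\to0$, and Theorem 6 is proved. □

PROOF OF LEMMA 5. Write $Q_n=[0,R_n]^d$. We begin with an observation. If $m_n$ translates of a nonempty compact set $S$ cover all of $Q_n$ except a volume $o(R_n^d)$, then
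$$\vartheta(S+B_\varepsilon)\le\liminf m_n/R_n^d\quad\text{for every }\varepsilon>0.\tag{13}$$
Indeed, enlarge each translate by $B_\varepsilon$, and take a maximal $\varepsilon$-separated set among the points of $Q_n$ that remain uncovered. The balls of radius $\varepsilon/2$ about these points are disjoint and miss the original translates. Each has a fixed fraction of its volume in $Q_n$, so there are $o(R_n^d)$ of them. One more translate of $S+B_\varepsilon$ for each point completes the covering.

*Continuous kernels.* Choose $r$ with $\int_{B_r}K\ge1/2$. Put
$$k_\gamma=K1\{K<\gamma\},\qquad\beta(u)=2\sup_{v\in B_r}k_\gamma(u+v).$$
Then $k_\gamma\le\beta*K$. By dominated convergence, we can fix $\gamma>0$ so small that $\|\beta\|\le1/2$ and the compact set $S=\{K\ge\gamma\}$ is nonempty.

Consider any flat sequence, and write $F=K*\nu_n=1_{Q_n}+e_n$. Suppose that $x\in Q_n$ lies in no translate of $S$ by an atom of $\nu_n$. Then
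$$1+e_n(x)=(k_\gamma*\nu_n)(x)\le(\beta*F)(x)\le\tfrac12+(\beta*e_n)(x).$$
Since $\|e_n\|=o(R_n^d)$, such points have volume $o(R_n^d)$. By (13), $\rho_K\ge\vartheta(S+B_\varepsilon)$ for every $\varepsilon>0$. For small $\varepsilon$, continuity gives $(1+\varepsilon)(S+B_\varepsilon)\subset S(\gamma/2,\varepsilon)$. Hence
$$\vartheta_K\le(1+\varepsilon)^{-d}\vartheta(S+B_\varepsilon)<\rho_K.$$

*Uniform kernels.* Let $K$ be uniform on a convex body $T$. We may assume that 0 is an interior point of $T$. Comparison with dilates of $T$ shows that $\vartheta_K=\vartheta(T)=\lim_{\varepsilon\to0}\vartheta(T+B_\varepsilon)$. Suppose that $\rho_K\le\vartheta(T)$. We shall show that $T$ tiles.

A diagonal argument gives a flat sequence with at most $(\vartheta(T)+o(1))R_n^d$ atoms. Write $F=K*\nu_n=\sum_jt_j1_{T_j}$, where the $T_j$ are translates of $T$. The set $G_n=\{x\in Q_n:|F(x)-1|<1/4\}$ fills all of $Q_n$ except a volume $o(R_n^d)$. Call $T_j$ *light* if $t_j\le2/3$, and *heavy* otherwise. Let $\mathscr D$ be a maximal disjoint family of light translates.

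Deleting $\mathscr D$ lowers $F$ by at most $2/3$ at each point, so the remaining translates still cover $G_n$. By (13), there are at least $(\vartheta(T)-o(1))R_n^d$ of them. Thus $\#\mathscr D=o(R_n^d)$. Every light translate meets a member of $\mathscr D$, so the union of all light translates has volume $o(R_n^d)$. No point of $G_n$ lies in two heavy translates. It follows that, outside a volume $o(R_n^d)$, each point of $Q_n$ lies in exactly one heavy translate.

For each integer $p$, we can therefore find an $n$ and a cube of side $p$ in $Q_n$ within which the exceptional set has volume less than $1/p$. Move the center of this cube to the origin. The heavy translates contained in it overlap pairwise in volume less than $1/p$. So for large $p$, their translation vectors are separated by a fixed positive distance. Along a subsequence of $p$, these sets of vectors converge locally to a discrete set $\Gamma$, and $\sum_{z\in\Gamma}1_{T+z}=1$ almost everywhere. Thus $T$ tiles. □

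## REFERENCES

ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

BARILETTO, N. and WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

DELLO SCHIAVO, L. and LYTVYNOV, E. W. (2017). A Mecke-type characterization of the Dirichlet–Ferguson measure. arXiv:1706.07602.

DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

FERGUSON, T. S. (1983). Bayesian density estimation by mixtures of normal distributions. In *Recent Advances in Statistics* 287–302. Academic Press, New York.

GELFAND, A. E., DEY, D. K. and CHANG, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. In *Bayesian Statistics 4* 147–167. Oxford Univ. Press.

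GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27** 143–158.

GHOSAL, S. and VAN DER VAART, A. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* **35** 697–723.

LIJOI, A., PRÜNSTER, I. and WALKER, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. *J. Amer. Statist. Assoc.* **100** 1292–1296.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

LO, A. Y. (1984). On a class of Bayesian nonparametric estimates I: density estimates. *Ann. Statist.* **12** 351–357.

MCMULLEN, P. (1980). Convex bodies which tile space by translation. *Mathematika* **27** 113–121.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

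SHEN, W., TOKDAR, S. T. and GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

TOKDAR, S. T. (2006). Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā* **68** 90–110.

WU, Y. and GHOSAL, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* **2** 298–331.
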